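# Second-Order Optimal Mean Estimation in Very High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how thin the "spherical shell" of high-dimensional mean estimation can be made, assuming only a finite covariance $\Sigma$. Lee and Valiant showed that in very high dimensions the optimal squared error at failure probability $\delta$ is $(1+o(1))\mathrm{Tr}(\Sigma)/n$. We determine the order of the $o(1)$ term for every $\Sigma$. For small $\delta$ and $n\ge C\log\frac1\delta$, the minimax error $\epsilon$ satisfies
$$n\epsilon^2=\mathrm{Tr}(\Sigma)+\Theta\Big(\|\Sigma\|_F\sqrt{\log\tfrac1\delta}+\lambda_{\max}(\Sigma)\log\tfrac1\delta+\tfrac{\mathrm{Tr}(\Sigma)}{n}\log\tfrac1\delta\Big).$$
A polynomial-time estimator attains this bound without knowing anything about $\Sigma$. The first two terms are already present for Gaussians, and the third is the price of heavy tails. When the first term dominates and $\delta\to0$, its minimax constant is exactly the Gaussian value 2. The main tool is a self-normalized shell inequality that holds simultaneously for all nearly uniform weightings of a heavy-tailed sample.

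**Keywords and phrases** High-dimensional mean estimation, heavy tails, second-order minimax rates

## 1 Introduction

The error of the sample mean of a high-dimensional Gaussian lies close to a sphere. Write
$$T=\mathrm{Tr}(\Sigma),\qquad F=\|\Sigma\|_F,\qquad \sigma^2=\lambda_{\max}(\Sigma),\qquad L=\log\tfrac1\delta .$$
By the inequality of Laurent and Massart [14], the mean $\bar x$ of $n$ Gaussian samples satisfies, with probability at least $1-\delta$,
$$n\|\bar x-\mu\|^2\le T+2F\sqrt L+2\sigma^2L. \tag{1}$$
The trace gives the radius of the shell, and the other two terms give its thickness.

Lee and Valiant [16] showed that the *radius* survives heavy tails. If the effective dimension $d_{\rm eff}=T/\sigma^2$ is $\omega(L^2)$ and $n=\omega(L^3)$, their estimator achieves $n\|\hat\mu-\mu\|^2\le(1+o(1))T$ for every distribution with finite covariance. The whole cost of high confidence is hidden in the $o(1)$.

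In this work we ask whether the *thickness* survives too. There is reason to doubt it. The squared error of an average contains the sum of the squared lengths of the samples, and these need not have any moment beyond the first. We show that the thickness does survive, apart from one new term, and that this term is unavoidable.

### 1.1 The Model and Main Results

We observe i.i.d. samples $x_1,\dots,x_n\in\mathbb R^d$ with mean $\mu$ and covariance $\Sigma\ne0$. The minimax rate $\epsilon^*=\epsilon^*(\Sigma,n,\delta)$ is the infimum of the $\epsilon$ for which some estimator has $\mathbb P(\|\hat\mu-\mu\|>\epsilon)\le\delta$ under every distribution with covariance $\Sigma$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Define
$$\Delta=F\sqrt L+\sigma^2L+\frac{TL}{n}.$$

▶ **Theorem 1.** *Let $\delta\le e^{-2}$ and $n\ge CL$. Estimator 1 takes only $\delta$ and the samples as input, runs in polynomial time, and with probability at least $1-\delta$ satisfies*
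$$n\|\hat\mu-\mu\|^2\le T+C\Delta .$$

▶ **Theorem 2.** *There is an absolute $\delta_0>0$ such that, for every $\Sigma$, every $n$ and every $\delta\le\delta_0$, we have $n(\epsilon^*)^2\ge T+c\Delta$.*

Since $F\le\sigma\sqrt T$, Theorem 1 implies
$$\|\hat\mu-\mu\|\le\Big(1+\frac{CL}{n}\Big)\sqrt{\frac Tn}+C\sigma\sqrt{\frac Ln}.$$
The error guarantee of [16] therefore holds as soon as $d_{\rm eff}=\omega(L)$ and $n=\omega(L)$. By Theorem 2, both conditions are necessary.

Theorem 1 would not follow even from the familiar Gaussian bound $n\|\hat\mu-\mu\|^2\le(\sqrt T+\sigma\sqrt{2L})^2$ with its exact constants. Suppose $\Sigma$ has one eigenvalue 1 and all the others equal $d^{-1/2}$. That bound exceeds $T$ by at least $d^{1/4}\sqrt L$, whereas $\Delta=O(L)$ once $n\ge\sqrt d$.

When the Frobenius term dominates, we also find the constant.

▶ **Theorem 3.** *Along any sequence $(\Sigma,n,\delta)$ with $L\to\infty$ and $\sigma^2L+TL/n=o(F\sqrt L)$,*
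$$n(\epsilon^*)^2=T+(2+o(1))F\sqrt L .$$

For $\Sigma=I_d$ and $1\ll L\ll d\ll n^2/L$, Gaussians are thus the hardest distributions even at second order. For $d\gg n^2/L$ and $n\ge L$, Theorem 2 shows that they are not. The estimator behind Theorem 3 uses $\Sigma$ and is not claimed to be efficient. We do not determine the constants in the other regimes.

### 1.2 Our Approach: a Self-Normalized Shell Inequality

Put $Y_i=x_i-\mu$. For weights $w\in\mathbb R^n$, let
$$S(w)=\sum_iw_iY_i,\qquad M(w)=\sum_iw_i^2Y_iY_i^\top .$$
We write $\|M\|$ for the operator norm and $\mathbf 1$ for the all-ones vector.

▶ **Theorem 4.** *There is an absolute constant $C_0$, and for every $A\ge1$ a constant $C_A$, such that the following holds for $L\ge1$. With probability at least $1-2000e^{-L}$, every $w$ with $\|w-\mathbf 1\|^2\le AL$ satisfies*
$$\big|\,\|S(w)\|^2-\mathrm{Tr}\,M(w)\big|\le C_0L\|M(w)\|+C_A\,n\big(F\sqrt L+\sigma^2L\big).$$

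No boundedness or symmetry is assumed, and the weights may depend on the data in any way. Up to a deterministic term, the squared error of a weighted mean is therefore bounded by a convex function of the weights. Our estimator minimizes that function.

## 2 Related Work

In one dimension, Catoni [4] obtained the Gaussian constant with known variance, and Lee and Valiant [15] did so with unknown variance. In high dimensions, Lugosi and Mendelson [17] obtained the Gaussian rate up to a constant factor, and Hopkins [13] achieved this in polynomial time. Gupta, Hopkins and Price [12] improved the constant for $d\ll L$, and Rubtsov [21] reports the sharp constant in that regime. The closest work to ours is [16], whose estimator has the advantage of running in linear time. All these results concern the leading term. We know of no earlier bound of the form (1) for mean estimation under only a finite covariance.

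For bounded vectors and fixed weights, bounds like Theorem 4 follow from the U-statistic inequalities of Giné, Latała and Zinn [11]. Reweighting to reduce a spectral norm is standard in robust statistics [5, 7, 9, 20], where heavy tails are commonly treated as $O(L)$ adversarial outliers. Proposition 6 shows that no estimator tolerating even one such outlier can match Theorem 1. Other separations between contamination models appear in [3, 6].

Several techniques are borrowed:

- Lemma 7 uses the link between $\chi^2$-reweighting and variance [10].
- Lemma 9 combines resilience [22] with duality and Gaussian rounding [8, 9].
- Lemma 10 is the truncation argument of [18].
- Section 7 uses the chaining of one-dimensional estimators due to Bartl and Mendelson [1], and a change of measure in the style of Marton [19].

## 3 The Estimator

The estimator minimizes the bound of Theorem 4, with a current guess $\kappa$ in place of $\mu$. Define
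$$M_\kappa(w)=\sum_iw_i^2(x_i-\kappa)(x_i-\kappa)^\top .$$
Besides Theorem 4, we need to know that some weighting makes the bound small. This is proved in Section 5.

▶ **Proposition 5.** *For every $\gamma\ge1$ there is $A=A(\gamma)\geq 1$ such that the following holds if $L\ge1$ and $n\ge AL$. With probability at least $1-5e^{-L}$, some $w$ with $\sum_i w_i=n$ and $\|w-\mathbf 1\|^2\le AL$ satisfies*
$$\mathrm{Tr}\,M(w)+\gamma L\|M(w)\|\le nT+An\Delta .$$

Fix $\gamma_0=2C_0+2$ and $A=A(2\gamma_0+1)$. This is not circular, because $C_0$ does not depend on $A$.

---

**Estimator 1.** Inputs: samples $x_1,\dots,x_n$ and confidence parameter $\delta$. Let $\ell=\log\frac{3000}{\delta}$.

1. Let $\kappa$ be the coordinate-wise median of means with failure probability $e^{-\ell}$.
2. Repeat $\lceil\log_2n\rceil$ times: minimize, to within a factor $1+\frac1n$,
$$\Phi_\kappa(w)=\mathrm{Tr}\,M_\kappa(w)+\gamma_0\ell\|M_\kappa(w)\|$$
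subject to $\sum_iw_i=n$ and $\|w-\mathbf 1\|^2\le A\ell$. Then set $\kappa\leftarrow\frac1n\sum_iw_ix_i$.
3. Return $\kappa$.

---

The two terms of $\Phi_\kappa$ are multiples of the squared Frobenius and operator norms of the matrix with rows $w_i(x_i-\kappa)$. Each round is therefore a semidefinite program.

We will repeatedly use the inequality
$$\Big\|\sum_iu_iw_iY_i\Big\|\le\|u\|\,\|M(w)\|^{1/2}\qquad(u\in\mathbb R^n). \tag{2}$$

**Proof of Theorem 1.** We write $L$ for $\ell$, which changes $\Delta$ by at most a constant factor. By [16, Proposition 4], the initial guess has $n\|\kappa-\mu\|^2\le(60+24L)T$ except with probability $e^{-L}$. With probability at least $1-\delta$, this event and those of Theorem 4 and Proposition 5 all hold. The rest of the proof is deterministic.

Consider one round, and let $e=\kappa-\mu$. A feasible $w$ has $\|w\|^2\le n+AL\le2n$, so
$$\big|\,\|M_\kappa(w)\|^{1/2}-\|M(w)\|^{1/2}\big|\le\sqrt{2n}\,\|e\|. \tag{3}$$
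Also,
$$\mathrm{Tr}\,M_\kappa(w)-\mathrm{Tr}\,M(w)=\|w\|^2\|e\|^2-2\langle e,S(w)\rangle-2\Big\langle e,\sum_i(w_i-1)w_iY_i\Big\rangle .$$
By (2) and the AM–GM inequality,
$$|\mathrm{Tr}\,M_\kappa(w)-\mathrm{Tr}\,M(w)|\le\tfrac1n\|S(w)\|^2+\|M(w)\|+4n\|e\|^2. \tag{4}$$
Substituting (3) and (4) into Theorem 4 gives, for every feasible $w$,
$$\big(1-\tfrac1n\big)\|S(w)\|^2\le\Phi_\kappa(w)+Cn(\Delta+L\|e\|^2).$$

Let $w^*$ be the weights from Proposition 5. Theorem 4 gives $\|S(w^*)\|^2\le nT+Cn\Delta$. Since $T\le n\Delta$, inequalities (3) and (4) yield
$$\Phi_\kappa(w^*)\le nT+Cn(\Delta+L\|e\|^2).$$
The factors $1\pm\frac1n$ are absorbed for the same reason. Hence the next guess $\kappa'$ satisfies
$$n\|\kappa'-\mu\|^2\le T+C\Delta+\frac{CL}{n}\cdot n\|\kappa-\mu\|^2 .$$
When $n/L$ is large enough, the excess $y=\max(0,\,n\|\kappa-\mu\|^2-T)$ therefore obeys $y'\le C\Delta+y/2$. Initially $y\le84n\Delta$, so $y\le C\Delta$ after $\lceil\log_2n\rceil$ rounds. ◀

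## 4 Minimax Rate Lower Bounds

For Gaussians with known covariance, the sample mean minimizes the worst-case probability of missing $\mu$ by any given radius [16, Corollary 6]. Let $G\sim\mathcal N(0,\Sigma)$ and write
$$Z=\|G\|^2-T=\sum_i\lambda_i(g_i^2-1),$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$ and the $g_i$ are independent standard normals.

**Proof of Theorem 2.** We first show that, for large $L$,
$$\mathbb P\big(Z\ge c(F\sqrt L+\sigma^2L)\big)>e^{-L/2}. \tag{5}$$
Every subsum $Z'$ of $Z$ has mean zero and $\mathbb EZ'^4\le15(\mathbb EZ'^2)^2$. By the Hölder and Paley–Zygmund inequalities, $\mathbb P(Z'\ge c_0\sqrt{\mathbb EZ'^2})\ge c_0$ for an absolute $c_0\in(0,1)$.

Requiring that $g_1^2\ge L/2$ and that the other terms have a nonnegative sum gives $Z\ge\sigma^2(L/2-1)$ with probability greater than $e^{-L/2}$. Let $j=\lfloor L/(3\log\frac1{c_0})\rfloor$. If $F^2<2j\sigma^4$, this already proves (5).

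Otherwise, group the indices by their residue modulo $j$. Each group has $\sum\lambda_i^2\ge(F^2-j\sigma^4)/j\ge F^2/(2j)$. Thus $Z\ge c_0F\sqrt j$ with probability at least $c_0^j\ge e^{-L/3}$. The better of the two bounds gives (5).

Now let $a=e^{L/(2n)}$. Draw each sample from $\mathcal N(\mu,a\Sigma)$ with probability $1/a$, and otherwise let it equal $\mu$. This distribution has covariance $\Sigma$. With probability $\sqrt\delta$, all $n$ samples come from the Gaussian component. An estimator failing with probability at most $\delta$ therefore fails with probability at most $\sqrt\delta$ on $\mathcal N(\mu,a\Sigma)$, for every $\mu$. By (5),
$$n(\epsilon^*)^2\ge a\big(T+c(F\sqrt L+\sigma^2L)\big),$$
and $a\ge1+L/(2n)$ completes the proof. ◀

The next result explains why our analysis cannot treat outliers as adversarial.

▶ **Proposition 6.** *Let $n\ge2$ and $\delta<0.03/n$. An adversary sees $\mu$ and $n$ samples from $\mathcal N(\mu,\Sigma)$, and replaces one sample. If an estimator has error at most $\epsilon$ with probability $1-\delta$, for every $\mu$ and every such adversary, then $n\epsilon^2\ge T+2T/\sqrt n$.*

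For $\Sigma=I_d$, $\delta=n^{-2}$ and $d\gg n\log n$, we have $\Delta=o(T/\sqrt n)$. In this range one corrupted sample costs more than arbitrary heavy tails with the same covariance.

**Proof.** Let $\bar x_{-i}$ be the mean of the samples other than $x_i$. Adversary $i$ replaces $x_i$ by $\bar x_{-i}+\sqrt n(\bar x_{-i}-\mu)$. The difference between the new point and $\bar x_{-i}$ has law $\mathcal N(0,\frac n{n-1}\Sigma)$. It is independent of the differences $x_j-\bar x_{-i}$ for $j\ne i$, just as for an honest sample.

Let $\bar x$ be the mean of the corrupted sample, and let $R_1,\dots,R_n$ be its residuals about $\bar x$. By the preceding paragraph, the law of $R=(R_1,\dots,R_n)$ does not depend on $i$. A direct computation gives $\mu=\bar x-\alpha R_i$, where $\alpha=1/(\sqrt n-1)$.

Draw $\mu\sim\mathcal N(0,t^2I)$ and let $t\to\infty$. For every $i$, the law of $(\bar x,R)$ is within $o(1)$ in total variation of the same product law. Under that law, with probability greater than $0.97$, we have $\|\hat\mu-\bar x+\alpha R_i\|\le\epsilon$ for all $i$ at once. Averaging the squares and using $\sum_iR_i=0$ gives
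$$n\epsilon^2\ge\alpha^2\sum_i\|R_i\|^2 .$$
The squared norm of a centered Gaussian vector is at least its mean with probability at least $0.03$ [16, Lemma 8]. Hence $n\epsilon^2\ge\alpha^2(n-1)T=\frac{\sqrt n+1}{\sqrt n-1}T$. ◀

## 5 Existence of Good Weights

Write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. Let $S'=\sum_{i\le n}\varepsilon_iY_i'$ be formed from independent random signs and an independent copy of the sample. For a bounded set $V\subset\mathbb R^d$, define
$$s(V)=\sup_{v\in V}\|v\|_\Sigma,\qquad R(V)=\mathbb E\sup_{v\in V}|\langle v,S'\rangle| .$$
The set $V_0=\{\Sigma^{1/2}x:\|x\|\le1\}$ has $s(V_0)=\sigma^2$ and $R(V_0)\le\sqrt nF$.

We use three standard tools [2, Chapters 6, 11 and 12]. Suprema are understood to be over countable dense subsets.

▶ **Fact 1.**

*(a) (Talagrand's inequality.) If every $f$ in a class has $|f|\le b$ and variance at most $v$, then $Z=\sup_f|\sum_i(f(Y_i)-\mathbb Ef)|$ is at most $C(\mathbb EZ+\sqrt{nvL}+bL)$ with probability at least $1-e^{-L}$.*

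*(b) (Self-bounding functions.) If every $f$ has $0\le f\le b$, then $Z=\sup_f\sum_if(Y_i)$ is at most $2\mathbb EZ+bL$ with probability at least $1-e^{-L}$.*

*(c) (Symmetrization and contraction.) If $\varphi$ is 1-Lipschitz, $\varphi(0)=0$ and $J\subseteq[n]$, then*
$$\mathbb E\sup_{v\in V}\Big|\sum_{j\in J}\big(\varphi(\langle v,Y_j\rangle)-\mathbb E\varphi(\langle v,Y_j\rangle)\big)\Big|\le4R(V).$$

The weights are built in two steps. The first removes the longest samples and tilts slightly toward the shorter ones. The tilt cancels the upward fluctuation of $\mathrm{Tr}\,M(w)$, and the removal leaves a surplus.

▶ **Lemma 7.** *Let $D_1,\dots,D_n$ be i.i.d., nonnegative and integrable. Let $K\ge32$ and $KL\le n$. There are constants $r,\beta\ge0$ and $\alpha\le1+16/K$, and weights $f_i\ge0$, with the following properties. Each $f_i$ is a fixed function of $D_i$ and an independent coin. If $f_i\ne0$, then $D_i\le r^2$ and $f_i=\alpha-\beta D_i$. Moreover $\mathbb E(f_i-1)^2\le2KL/n$, and with probability at least $1-4e^{-L}$,*
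$$\sum_if_i^2D_i\le n\,\mathbb ED_1-\tfrac12KLr^2,\qquad\sum_i(f_i-1)^2\le5KL,\qquad\Big|\sum_if_i-n\Big|\le2KL .$$

**Proof.** Let $p=KL/n$, and let $r^2$ be an upper $p$-quantile of $D$. Using the coin to break ties, define $\zeta\in\{0,1\}$ with $\mathbb P(\zeta=0)=p$, so that $D\le r^2$ when $\zeta=1$ and $D\ge r^2$ when $\zeta=0$. The variable $\zeta D$ has mean $a\le\mathbb ED-pr^2$. Call its variance $v$. Put
$$\theta=\min\Big(4\sqrt{\tfrac L{nv}},\ \tfrac{16}{Kr^2}\Big),\qquad u=\theta(\zeta D-a),\qquad f=\zeta(1-u),$$
with $\theta=0$ if $v=0$. Then $\mathbb Eu=0$, $|u|\le16/K\le\frac12$ and $\mathbb Eu^2\le p$. It follows that $\mathbb E(f-1)^2\le2p$ and $|\mathbb Ef-1|\le\frac32p$. Fact 1(b) and Bernstein's inequality give the last two bounds.

For the first bound, write $f^2D=h(\zeta D)$, where $h(x)=(1-\theta(x-a))^2x$. On $[0,r^2]$, the function $h$ is $\frac94$-Lipschitz and takes values in $[0,\frac94r^2]$. Also
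$$\mathbb Eh(\zeta D)\le a-2\theta v+\theta^2r^2v\le a-\theta v .$$
By Bernstein's inequality, except with probability $e^{-L}$,
$$\sum_if_i^2D_i\le n\,\mathbb ED-KLr^2-n\theta v+4\sqrt{nvL}+Lr^2 .$$
For either value of $\theta$ we have $4\sqrt{nvL}-n\theta v\le\frac14KLr^2$, which finishes the proof. ◀

The second step removes $O(L)$ more samples, so that the surplus $\frac12KLr^2$ pays for the operator norm. Let
$$U_k=\{u\in[-1,1]^n:\|u\|^2\le k\},\qquad \tilde Y_i=Y_i\,\mathbb 1[\|Y_i\|\le r].$$

▶ **Lemma 8.** *For all $k>0$ and $r\ge0$,*
$$\mathbb E\sup_{u\in U_k}\Big\|\sum_iu_i\tilde Y_i\Big\|^2\le kr^2+32n\big(F\sqrt k+\sigma^2k\big).$$

**Proof.** For $t>0$, the function $\varphi(x)=\max_{|u|\le1}(ux-tu^2)$ is 1-Lipschitz and lies between $0$ and $x^2/(4t)$. For $u\in U_k$ and real numbers $z_j$, we have $\sum_ju_jz_j\le tk+\sum_j\varphi(z_j)$. Applying Fact 1(c) and optimizing $t$ gives
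$$\mathbb E\sup_{v\in V,\,u\in U_k}\sum_{j\in J}u_j\langle v,Y_j\rangle\le s(V)\sqrt{nk}+4R(V). \tag{6}$$

Fix a partition $[n]=I\cup J$, and let $V=\{\sum_{i\in I}u_iY_i:u\in U_k\}$. Inequality (6) for $V_0$ gives $\mathbb Es(V)\le\sigma^2\sqrt{nk}+4\sqrt nF$. Cauchy–Schwarz gives $\mathbb ER(V)\le nF\sqrt k$. Applying (6) conditionally on the samples in $I$,
$$\mathbb E\sup_{u\in U_k}\sum_{i\in I,\,j\in J}u_iu_j\langle Y_i,Y_j\rangle\le nk\sigma^2+8nF\sqrt k .$$
The sum over all $i\ne j$ is four times the average of this sum over all partitions. Setting coordinates to zero preserves $U_k$, so the same bound applies to the $\tilde Y_i$. Their diagonal terms contribute at most $kr^2$. ◀

▶ **Lemma 9.** *Let $\Lambda=r^2+32n(F/\sqrt L+\sigma^2)$. With probability at least $1-e^{-L}$, some set $\mathcal G$ omitting at most $40L$ indices has $\|\sum_{i\in \mathcal G}\tilde Y_i\tilde Y_i^\top\|\le40\Lambda$.*

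**Proof.** Let $t=\Lambda/L$, and put
$$\rho=\sup_{u\in U_L}\Big\|\sum_iu_i\tilde Y_i\Big\|,\qquad z(v)=\sum_i\min\big(\langle v,\tilde Y_i\rangle^2,t\big).$$
Suppose $\|v\|\le1$ and $z(v)\ge\Lambda$. Clip the numbers $\langle v,\tilde Y_i\rangle$ to $[-\sqrt t,\sqrt t]$ and multiply them by $\sqrt{L/z(v)}$. The resulting vector lies in $U_L$ and shows that $\rho\ge\sqrt{Lz(v)}$. Hence $\sup_{\|v\|\le1}z(v)\le\Lambda+\rho^2/L$, whose expectation is at most $2\Lambda$ by Lemma 8. By Fact 1(b), the supremum is at most $5\Lambda$ with probability at least $1-e^{-L}$.

On this event, let $N\succeq0$ have trace 1 and let $g\sim\mathcal N(0,N)$. A standard normal $g_0$ has $\mathbb E\min(g_0^2,1)\ge\frac12$, so
$$\tfrac12\sum_i\min(\tilde Y_i^\top N\tilde Y_i,t)\le\mathbb E_g\,z(g)\le5\Lambda\,\mathbb E(1+\|g\|^2)=10\Lambda .$$
Thus at most $20L$ of the numbers $\tilde Y_i^\top N\tilde Y_i$ exceed $t$, and the others sum to at most $20\Lambda$. By the minimax theorem, a single $y\in[0,1]^n$ with $\sum_i(1-y_i)\le20L$ satisfies $\sum_iy_i\tilde Y_i^\top N\tilde Y_i\le20\Lambda$ for all such $N$. Take $\mathcal G=\{i:y_i\ge\frac12\}$. ◀

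**Proof of Proposition 5.** Apply Lemma 7 with $D_i=\|Y_i\|^2$ and $K=320\gamma$, and apply Lemma 9 with the same $r$. Let $W=\sum_{i\in \mathcal G}f_i$, so that $|W-n|\le4KL$. Set
$$w_i=\frac nWf_i\,\mathbb 1[i\in \mathcal G].$$
For $n\ge16KL$ we have $w_i\le2$, $\|w-\mathbf 1\|^2\le CKL$ and $(n/W)^2\le1+CKL/n$. Therefore
$$\mathrm{Tr}\,M(w)\le nT+CKLT-160\gamma Lr^2,\qquad\gamma L\|M(w)\|\le160\gamma L\Lambda .$$
When these are added, the terms in $r^2$ cancel. ◀

## 6 Proof of Theorem 4

We begin with a linear statement, in which the exceptional samples may depend on the direction.

▶ **Lemma 10.** *There is an absolute constant $C_1$ with the following property. Fix $J\subseteq[n]$ and a bounded set $V$, and let $\Gamma=R(V)+s(V)\sqrt{nL}$. With probability at least $1-2e^{-L}$, every $v\in V$ has a set $B\subseteq J$ with $|B|\le C_1L$ such that*
$$\Big|\sum_{j\in J\setminus B}w_j\langle v,Y_j\rangle\Big|\le C\sqrt A\,\Gamma\qquad\text{whenever }\|w-\mathbf 1\|^2\le AL .$$

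**Proof.** We may assume $\Gamma>0$. Let $\tau=\Gamma/L$, and let $\psi_j$ be $\langle v,Y_j\rangle$ clipped to $[-\tau,\tau]$. Both $\psi_j$ and $\psi_j^2/(2\tau)$ are 1-Lipschitz functions of $\langle v,Y_j\rangle$. Both are bounded by $\tau$ and have second moment at most $s(V)^2$. Their means are at most $s(V)^2/\tau\le\Gamma/n$ in absolute value. By Fact 1(a) and (c), with the stated probability, all $v\in V$ satisfy
$$\Big|\sum_{j\in J}\psi_j\Big|\le C\Gamma,\qquad\sum_{j\in J}\psi_j^2\le C_1L\tau^2 .$$
Let $B$ be the set of clipped indices, so $|B|\le C_1L$. The sum in the lemma equals
$$\sum_J\psi_j-\sum_B\psi_j+\sum_{J\setminus B}(w_j-1)\psi_j ,$$
and its absolute value is at most $C\Gamma+C_1L\tau+\sqrt{AC_1}\,L\tau$. ◀

Below, $w$ ranges over the ball $\|w-\mathbf 1\|^2\le AL$, and $C_A$ may change between occurrences. Let $S_B(w)$ and $M_B(w)$ be the sums restricted to indices in $B$. For $I\subseteq[n]$, define
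$$N_I(w)=\sqrt nF+\sigma^2\sqrt{nL}+\sigma\sqrt{L\|M_I(w)\|}.$$
Let $V_I$ be the set of all vectors $S_B(w)/N_I(w)$, where either $B=I$, or $B\subseteq I$ and $|B|\le C_1L$. This set depends only on the samples in $I$. The key point is that it has low complexity.

▶ **Lemma 11.** *With probability at least $1-3e^{-L}$, we have $s(V_I)\le C_A$ and $R(V_I)\le C_A\sqrt{nL}$.*

**Proof.** If $B\subseteq I$ and $|B|\le C_1L$, then (2) gives $\|S_B(w)\|_\Sigma\le\sigma\sqrt{C_1L\|M_I(w)\|}$. Combining this with Lemma 10, applied to $V_0$ and the index set $I$, gives $\|S_I(w)\|_\Sigma\le C_AN_I(w)$. This proves the first claim.

Let $H=\{i\in I:\|Y_i\|_\Sigma^2>nF^2/L\}$. Since $\mathbb E\|Y_i\|_\Sigma^2=F^2$, Fact 1(b) applied to $\min(\|Y_i\|_\Sigma^2,nF^2/L)$ shows that, except with probability $e^{-L}$,
$$|H|\le3L,\qquad\sum_{I\setminus H}\|Y_i\|_\Sigma^2\le3nF^2 .$$
Put $y=\sum_{I\setminus H}Y_i$. Each numerator in the definition of $V_I$ can be written as
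$$S_B(w)=S_{B\cap H}(w)+\sum_{I\setminus H}u_iY_i+\eta y,\qquad\|u\|\le C_A\sqrt L,\quad\eta\in\{0,1\}, \tag{7}$$
where $\eta=1$ when $B=I$. We bound the contribution of each part to $R(V_I)$, recalling that $S'$ has covariance $n\Sigma$.

*First part.* After division by $N_I(w)$, it has length at most $\sqrt3/\sigma$, by (2). It lies in the span of $\{Y_i\}_{i\in H}$. The projection of $S'$ onto this span has expected length at most $\sigma\sqrt{3nL}$. The contribution is at most $3\sqrt{nL}$.

*Second part.* By Cauchy–Schwarz, the contribution is at most
$$\frac{C_A\sqrt L}{\sqrt nF}\Big(n\sum_{I\setminus H}\|Y_i\|_\Sigma^2\Big)^{1/2}\le C_A\sqrt{nL}.$$

*Third part.* Solving (7) for $y$, with $B=I$, shows that $\|y\|_\Sigma\le C_A\sqrt L\,N_I(w)$ for every $w$. The contribution is at most $\sqrt n\,\|y\|_\Sigma/\inf_wN_I(w)\le C_A\sqrt{nL}$. ◀

**Proof of Theorem 4.** Fix a partition $[n]=I\cup J$, and apply Lemma 11 to both parts. Apply Lemma 10 to $V_I$ and the samples in $J$, conditionally on those in $I$. Do the same with the roles exchanged. These events all hold except with probability $10e^{-L}$.

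Fix $w$ and let $N=N_{[n]}(w)$. Since $S_I(w)/N_I(w)\in V_I$, some $B\subseteq J$ with $|B|\le C_1L$ satisfies
$$|\langle S_I(w),\,S_J(w)-S_B(w)\rangle|\le C_A\sqrt{nL}\,N .$$
Now $S_B(w)/N_J(w)\in V_J$, so some $B'\subseteq I$ with $|B'|\le C_1L$ satisfies
$$|\langle S_I(w)-S_{B'}(w),\,S_B(w)\rangle|\le C_A\sqrt{nL}\,N .$$
By (2), the remaining term satisfies $|\langle S_{B'}(w),S_B(w)\rangle|\le C_1L\|M(w)\|$. Finally,
$$2C_A\sqrt{nL}\cdot\sigma\sqrt{L\|M(w)\|}\le L\|M(w)\|+C_A^2\,n\sigma^2L .$$
Hence, for all $w$,
$$|\langle S_I(w),S_J(w)\rangle|\le(C_1+1)L\|M(w)\|+C_An\big(F\sqrt L+\sigma^2L\big). \tag{8}$$

Call a partition good if (8) holds for all $w$. By Markov's inequality, with probability at least $1-2000e^{-L}$, all but a $\frac1{200}$ fraction of the partitions are good. Fix such a sample and any $w$. Encode partitions by uniform signs $\varepsilon_i$. Then
$$\|S(w)\|^2-\mathrm{Tr}\,M(w)=4\langle S_I(w),S_J(w)\rangle+Z,\qquad Z=\sum_{i\ne j}\varepsilon_i\varepsilon_jw_iw_j\langle Y_i,Y_j\rangle .$$
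The variable $Z$ has mean zero, and $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ by Bonami's inequality. By [16, Lemma 7], each of the events $Z\le0$ and $Z\ge0$ has probability at least $(2\sqrt3-3)/81>\frac1{200}$. Each therefore contains a good partition. This proves both sides of the inequality, with $C_0=4C_1+4$. ◀

## 7 Proof of Theorem 3

For the lower bound, take $Z=\|G\|^2-T$ as in Section 4. Since $\sigma^2\sqrt L=o(F)$, for every fixed $t$ we have
$$\log\mathbb E\,e^{t\sqrt LZ/F}=(t^2+o(1))L .$$
The Gärtner–Ellis theorem gives $\log\mathbb P(Z\ge xF\sqrt L)=-(x^2/4+o(1))L$ for $x>0$. For $x<2$ this probability eventually exceeds $\delta$. The optimality of the Gaussian sample mean gives the lower bound.

For the upper bound, we describe a family of weighted means. We show that the data can select a nearly best member, and then that some member achieves the constant 2.

### 7.1 The Candidates

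The component of $\mu$ in $\ker\Sigma$ can be read off any sample, so assume $\Sigma$ is invertible. Let
$$\omega=\frac{F}{\sqrt L(\sigma^2+T/n)}\to\infty,\qquad K=\omega^{1/16},\qquad k=\lceil K^2L\rceil,\qquad m=\lceil K^8L\rceil .$$
From $F^2\le\sigma^2T$ we get $n\ge4\omega^2L$, so $m=o(n)$. Call a quantity *negligible* if it is $o(nF\sqrt L)$. Then
$$m(T+n\sigma^2)\ \text{is negligible},\qquad\sigma^2\sqrt m=O(FK^{-12}). \tag{9}$$

Multiply the first $m$ samples by $\big(\frac{I}{T+L\sigma^2}+\frac{\Sigma}{F^2}\big)^{1/2}$, and run Estimator 1 on them with failure probability $\delta^2$. The transformed covariance has trace at most 2 and norm at most $2/L$, so the squared error is $O(1/m)$. After transforming back and moving the origin to this estimate, we may assume
$$m\|\mu\|^2=O(T+L\sigma^2),\qquad m\|\mu\|_\Sigma^2=O(F^2). \tag{10}$$
Discard these $m$ samples, which is harmless by (9), and write $n$ for the number remaining. By (9), (10) and AM–GM,
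$$m^2\|\mu\|^2\quad\text{and}\quad m\sqrt{nm}\,\sigma\|\mu\|\quad\text{are negligible}. \tag{11}$$

Let $\chi_i=\mathbb 1[\|x_i\|_\Sigma^2\le nF^2/m]$. Since $\mathbb E\|x_i\|_\Sigma^2\le2F^2$, we have $\mathbb P(\chi_i=0)\le2m/n$. By Fact 1(b), except with probability $2\delta^2$,
$$\sum_i(1-\chi_i)\le5m,\qquad\sum_i\chi_i\|x_i\|_\Sigma^2\le5nF^2. \tag{12}$$
For a set $\mathcal G$ of indices, define
$$\rho(\mathcal G)=\sup_{u\in U_k}\Big\|\sum_{i\in \mathcal G}u_i\chi_ix_i\Big\|_\Sigma .$$
Split $[n]$ into two halves $I$ and $J$. Call $w\in[0,2]^I$, with support $\mathcal G$, *admissible* if:

1. $\|w-\mathbf 1\|^2\le k$;
2. $\rho(\mathcal G)\le\sqrt nF/K$;
3. $w_i=\alpha-\beta\|x_i\|^2$ on $\mathcal G$, for some $\alpha\le2$ and $\beta\ge0$.

Let $\mathcal C_I$ be the set of sums $\sum_{i\in I}w_i\chi_ix_i$ over admissible $w$, and define $\mathcal C_J$ in the same way. The estimator returns $(a+b)/n$ for some $a\in\mathcal C_I$ and $b\in\mathcal C_J$. It returns 0 if either set is empty.

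### 7.2 Selecting a Candidate

Let $g(V)=\mathbb E\sup_{v\in V}\langle v,G\rangle$, where $G\sim\mathcal N(0,\Sigma)$.

▶ **Lemma 12.** *Suppose $\Sigma$ is known, $n\ge CL$, and $V$ is a fixed bounded set spanning at most $2n$ dimensions. From $n$ samples, with probability at least $1-2e^{-L}$, one can estimate $\langle v,\mu\rangle$ for all $v\in V$ to within $C(g(V)+s(V)\sqrt L)/\sqrt n$.*

**Proof.** The majorizing measure theorem [23] gives maps $\pi_j:V\to V$, each taking at most $2^{2^j}$ values, such that
$$\sum_{j\geq 0}2^{j/2}\|v-\pi_jv\|_\Sigma\le Cg(V)\qquad\text{for all }v\in V .$$
Let $j_0$ be least with $2^{j_0}\ge L$, and let $j_1$ be greatest with $2^{j_1}\le cn$. Write $v$ as the sum of $\pi_{j_0}v$, the links $\pi_jv-\pi_{j-1}v$ for $j_0<j\le j_1$, and a remainder.

At level $j$ there are at most $2^{2^{j+1}}$ vectors $v'$. One-dimensional median of means estimates each $\langle v',\mu\rangle$ to within $C2^{j/2}\|v'\|_\Sigma/\sqrt n$, with failure probability $e^{-2^{j+2}}$. The failure probabilities sum to at most $e^{-L}$, and the errors sum to the claimed bound.

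For the remainder, choose a basis of $\mathrm{span}(V)$ that is orthonormal for $\|\cdot\|_\Sigma$. The inner products of a sample with this basis have identity covariance in dimension at most $2n$. By Theorem 1, their mean can be estimated to within $O(1)$, except with probability $e^{-L}$. The resulting error on the remainder is $O(\|v-\pi_{j_1}v\|_\Sigma)=O(g(V)/\sqrt n)$. ◀

▶ **Lemma 13.** *Except with probability $O(\delta^2)$, if both candidate sets are nonempty, one can select from the data a pair $(a,b)\in\mathcal C_I\times\mathcal C_J$ minimizing $\|a+b-n\mu\|^2$ up to a negligible error.*

**Proof.** Assume (12). Fix $a_0\in\mathcal C_I$, depending only on the samples in $I$, and let $V=\mathcal C_I-a_0$. For admissible $w$ and $w'$, the vector $(w-w')/2$ lies in $U_k$ and vanishes outside their two supports. Hence $s(V)\le4\sqrt nF/K$.

Let $t$ be the $(k+1)$-st largest value of $\|x_i\|^2$ over $i\in I$. An admissible $w$ has at most $k$ zeros, so $\alpha-\beta t\ge0$. Thus $w_i$ differs from $\alpha-\beta\min(\|x_i\|^2,t)$ at no more than $2k$ indices, and by at most 2 at each.

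It follows that $\mathcal C_I\subseteq E+\mathcal U$, where $E$ is a subspace of dimension at most two. Here $\mathcal U$ consists of the sums $\sum_Iu_i\chi_ix_i$ with $|u_i|\le2$ and at most $2k$ nonzero coefficients. Project onto $E$ and its complement, orthogonally for $\|\cdot\|_\Sigma$. Projection does not increase $g$, so $g(V)\le\sqrt2\,s(V)+g(\mathcal U)$. By Hölder's inequality and (12),
$$g(\mathcal U)\le2(2k)^{3/4}\Big(3\sum_i\chi_i\|x_i\|_\Sigma^4\Big)^{1/4}=O\big(\sqrt nF\,k^{3/4}m^{-1/4}\big)=O\big(F\sqrt{nL/K}\big).$$

Apply Lemma 12 to the samples in $J$, conditionally on those in $I$, with $2L$ in place of $L$. It estimates every $\langle a-a_0,\mu\rangle$ to within $o(F\sqrt L)$. The same holds with the halves exchanged. Up to an additive constant, the objective is
$$\|a+b\|^2-2n\langle a-a_0,\mu\rangle-2n\langle b-b_0,\mu\rangle ,$$
so it is known up to a uniformly negligible error. ◀

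### 7.3 A Good Candidate Exists

▶ **Lemma 14.** *Fix $\gamma>0$. Far enough along the sequence, for every distribution with covariance $\Sigma$ satisfying (10), the following holds with probability at least $1-\delta/2$. Some $(a,b)\in\mathcal C_I\times\mathcal C_J$ satisfies*
$$\|a+b-n\mu\|^2\le nT+(2+2\gamma)\,nF\sqrt L .$$

**Proof.** Suppose instead that the failure event has probability greater than $\delta/2$ along a subsequence. Take the weights $f_i$ from Lemma 7, with $D_i=\|x_i\|^2$ and with $2L$ in place of $L$. Let $P$ be the law of a sample together with its coin, and let $Q$ be $P^n$ conditioned on failure.

All probabilities and expectations below are under $Q$, unless stated otherwise. We construct a good pair with positive probability, which is a contradiction. The conclusions of Lemma 7 and (12) fail with $P^n$-probability $O(\delta^2)$, so they hold with $Q$-probability $1-o(1)$.

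*Thinning.* Let $q_t$ be the density, with respect to $P$, of sample $t$ given the earlier samples. Let $\phi(q)=q\log q-q+1$. The chain rule for relative entropy gives
$$\mathbb E\sum_t\int\phi(q_t)\,dP\le L+\log2 .$$
Put $p_t=\min(q_t,1+1/K)$. Using fresh randomness, keep sample $t$ with probability $p_t/q_t$ evaluated at that sample. Let $\xi_t$ indicate that it is kept. Since $\phi'(q)=\log q$ and $\phi''(q)=1/q$,
$$q_t-p_t\le2K\phi(q_t),\qquad(p_t-1)^2\le2(1+1/K)\,\phi(q_t).$$
Writing $\eta_t^2=\int(p_t-1)^2dP$, we obtain
$$\mathbb E\sum_t(1-\xi_t)=O(KL)=o(k),\qquad\mathbb E\sum_t\eta_t^2\le(2+o(1))L. \tag{13}$$

*Admissibility.* Take $w_t=\xi_tf_t$. Condition 3 holds by Lemma 7. Condition 1 holds with probability $1-o(1)$, by Lemma 7 and (13).

For condition 2, color each kept sample red or blue with a fair coin. Given the past, the sub-probability law of a red sample at time $t$ is $\frac12p_tP\le P$. Whenever time $t$ is not red, substitute a fresh draw from the normalization of $(1-\frac12p_t)P$. The resulting sequence is i.i.d. from $P$ and contains all the red samples. The same construction applies to the blue samples. Since $\rho$ is monotone and subadditive,
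$$\mathbb E\rho(\{t:\xi_t=1\})\le2\,\mathbb E_{P^n}\rho([n]).$$
Apply Lemma 8 to the vectors $\Sigma^{1/2}Y_i$, with $r=F\sqrt{n/m}+\|\mu\|_\Sigma$. Their covariance has Frobenius norm at most $\sigma^2F$ and operator norm $\sigma^4$. By (9) and (10),
$$\mathbb E_{P^n}\rho([n])^2\le2nk\|\mu\|_\Sigma^2+2kr^2+64n\big(\sigma^2F\sqrt k+\sigma^4k\big)=O(nF^2K^{-6}).$$
By Markov's inequality, both halves of $w$ are admissible with probability $1-o(1)$.

*Moment bounds.* Let $h=f\chi$, so that $0\le h\le1+o(1)$ and $\int(h-1)^2dP=O(m/n)$. Put $Z_t=\xi_th_tY_t$ and $S_t=\sum_{i\le t}Z_i$. Given the past, $Z_t$ has second moment matrix at most $(1+o(1))\Sigma$. Its conditional mean is $\nu+c_t$, where
$$\nu=\int(h-1)Y\,dP,\qquad c_t=\int(p_t-1)hY\,dP .$$
By Cauchy–Schwarz,
$$\|\Sigma^{-1/2}\nu\|=O(\sqrt{m/n}),\qquad\|\Sigma^{-1/2}c_t\|\le(1+o(1))\eta_t .$$
By (13), the drift of $S_t$, multiplied by $\Sigma^{-1/2}$, therefore has $L^2$ norm $O(\sqrt{nm})$. Adding the martingale part gives, for every fixed vector $v$,
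$$\mathbb E\langle v,S_t\rangle^2=O(nm)\|v\|_\Sigma^2,\qquad\big(\mathbb E\|S_t\|_\Sigma^2\big)^{1/2}\le(1+o(1))\sqrt t\,F+O(\sigma^2\sqrt{nm}). \tag{14}$$
In particular, by (9),
$$\mathbb E\sum_t\|S_{t-1}\|_\Sigma^2\le\big(\tfrac12+o(1)\big)n^2F^2. \tag{15}$$

*The error.* With probability $1-o(1)$, the total weight $W=\sum_t\xi_th_t$ is $n+O(m)$. The pair defined by $w$ has $a+b-n\mu=S_n+(W-n)\mu$. By (11) and (14), its squared norm differs from $\|S_n\|^2$ by a term that is negligible in probability. Expand
$$\|S_n\|^2=\sum_t\|Z_t\|^2+2\sum_t\langle S_{t-1},Z_t-\nu-c_t\rangle+2\sum_t\langle S_{t-1},\nu\rangle+2\sum_t\langle S_{t-1},c_t\rangle .$$

The first sum equals
$$\sum_t\xi_th_t^2\|x_t\|^2-\|\mu\|^2\sum_t\xi_th_t^2-2\Big\langle\mu,\sum_t\xi_th_t^2Y_t\Big\rangle .$$
Lemma 7 bounds its first term by $n(T+\|\mu\|^2)$. For its second term, $\sum_t\xi_th_t^2\ge2W-n=n-O(m)$. Its third term has $L^2$ norm $O(\sqrt{nm}\,\sigma\|\mu\|)$, by the proof of (14) with $h^2$ in place of $h$. By (11), the first sum is at most $nT$ plus a term negligible in probability.

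The second sum is a martingale with variance $O(n^2F^2)$, by (15). It is negligible in probability because $L\to\infty$.

The third sum has expected absolute value $O(n\sqrt{nm}\,\|\nu\|_\Sigma)=O(nm\sigma^2)$, which is negligible.

By Cauchy–Schwarz, (13) and (15), the last term has expected absolute value at most
$$2(1+o(1))\sqrt{2L}\,\sqrt{n^2F^2/2}=(2+o(1))\,nF\sqrt L .$$
By Markov's inequality, it is at most $(2+\gamma)nF\sqrt L$ with probability at least $\frac{\gamma}{2+\gamma}-o(1)$. All the other requirements hold with probability $1-o(1)$. A good pair therefore exists with positive $Q$-probability, contradicting the definition of $Q$. ◀

The preliminary estimate and Lemmas 13 and 14 fail with total probability at most $\delta/2+O(\delta^2)\le\delta$. Since $\gamma>0$ is arbitrary, Theorem 3 follows. ◀
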